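\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Hc}{H_{\mathrm c}}
\newcommand{\Ho}{H_{\mathrm o}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\sN}{\mathsf N}

\title{A Sharp Threshold for Data-Driven Stabilization of Linear Systems from Randomly Corrupted Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much randomly located corruption of the training data a state-feedback design can tolerate. The data are one state trajectory of an unknown controllable linear system, stable or not, driven by known random signs. Independently over time, each sample of each sensor is intact with probability $q$, forged by an omniscient adversary with probability $p$, and otherwise displaced by an arbitrary amount in a random direction. If $q>p$, then polynomially many convex programs recover the system to any accuracy, and hence stabilize it, with high probability. The method needs prior bounds on $q-p$ and on norms of the system and its initial state. The length of the experiment is polynomial in the dimensions, in $1/(q-p)$, and in the logarithms of the norm and conditioning bounds. If $q\le p$, no algorithm stabilizes all such systems, whatever the length. The critical corruption rate is therefore $1/2$ for adversarial values and $1$ for Gaussian perturbations of arbitrary variance. Additional bounded noise causes a proportional error. The proof rests on a filter whose error in the middle of a record of length $T$ decays like $\exp(-cT^2/\log^2T)$, faster than any unstable mode can grow.
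\end{abstract}

\section{Introduction}
One informative trajectory of a linear system suffices to design a stabilizing controller \citep{WRMD05,DT20}, and whoever can alter that trajectory can make the design fail \citep{RP21,DVAHB26}. \citet{AAKP20} quantified this risk when some entries of the state data receive Gaussian perturbations. They linearize a given design algorithm and bound the probability that the closed loop is unstable. For fixed sensitivities, their lower bound tends to one as the variance or the number of perturbed entries grows. Their experiments also suggest that longer records make the design more robust. This raises a question about all algorithms rather than a given one. What fraction of the entries can be corrupted, by errors of unlimited size, before stabilization becomes impossible, and can that limit be reached efficiently?

There are two obstacles. First, if the entries of an $n$-dimensional state are corrupted independently at a constant rate, then a record of polynomial length typically contains no correct state vector. Every equation of the usual regression is wrong, so discarding bad equations does not help. Second, the systems that need stabilization are unstable. Their trajectories may grow exponentially, and the effect of the current input is then an exponentially small part of the signal.

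Earlier work does not face both obstacles. \citet{YML25} correct a trajectory with the help of a second, attack-free one. \citet{KM25} use many trajectories, of which a fraction $O(n^{-2})$ may be corrupted. \citet{RT26} allow Gaussian process noise and any fixed set of outlier times in one trajectory, but need strict stability, and their error bound does not vanish at a constant corruption rate. \citet{KL24,KL26} reach attack probability $1/2$ for attacks that enter the state equation rather than the sensors. In signal processing, random outliers can be removed from sums of exponentials under incoherence or separation conditions \citep{CC14,FTWZ18}, and at any rate below $1/2$ from polynomials \citep{KKP17} and sparse Fourier series \citep{CD20}. Arbitrary linear recurrences can be denoised under Gaussian noise \citep{O24}. None of these signal models includes an input.

In this paper we answer the question for corruption at random positions. For controllable systems with known norm bounds and random sign inputs, we show that identification and stabilization are possible whenever intact entries are more likely than forged ones (Theorem~\ref{thm:main}), and that this condition cannot be weakened (Theorem~\ref{thm:converse}). The amounts of data and computation are polynomial. We assume nothing about stability, diagonalizability, eigenvalue separation, or the size of the errors. To our knowledge, no such polynomial guarantee was available for general linear systems at any dimension-independent corruption rate. Our exponents are large, and we do not claim that they are optimal.

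The main step is a filter that cleans each sensor separately (Theorem~\ref{thm:filter}). It uses several known ideas: projecting the input out of a Hankel matrix \citep{VD92}, rank truncation and antidiagonal averaging \citep{C88}, iterative refinement under random outliers \citep{KKP17}, the tolerance of robust losses to overwhelming symmetric noise \citep{DNS21}, and the fact that an unknown recurrence is easiest to estimate in the interior of a window \citep{O24}. The new idea is to maintain an error envelope whose logarithm is a parabola. Rescaling a trajectory by an exponential preserves its order, so the local correction step is indifferent to the slope of this parabola and limits only its curvature. The number of correct digits therefore grows quadratically with the distance from the ends of the record.

Our notation is as follows. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean (or spectral), Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are always entrywise. We write $\rho(M)$ for the spectral radius, $M^\dagger$ for the pseudoinverse, and $[M]_n$ for a best approximation of rank at most $n$ in Frobenius norm. Time intervals consist of integers. For a scalar or vector sequence $f$ on $J=[t,t+a+b-2]$, we let $H_J^a(f)=[f(t+i+j)]_{0\le i<a,\,0\le j<b}$ be its Hankel matrix with $a$ block rows. The letters $C,C_0,C_1,\dots$ denote absolute constants.

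\section{Problem Setup}
The unknown system is
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m .
\end{equation}
One experiment provides $U=[u(0)\ \cdots\ u(T)]$ and $\wt X=[\wt x(0)\ \cdots\ \wt x(T)]$, where
\[
\wt x(t)=x(t)+z(t)+d(t).
\]
Here $z$ is the gross corruption and $d$ is bounded noise. We call the $i$-th row of $\wt X$ the $i$-th sensor. Our assumptions are:
\begin{itemize}
\item[(A1)] The pair $(A,B)$ is controllable, and $\|A\|,\|B\|,\|x(0)\|\le R$ for some $R\ge2$.
\item[(A2)] The entries of $U$ are independent and uniform on $\{-1,1\}$.
\item[(A3)] Each entry of $\wt X$ has a hidden label. It is \emph{intact} with probability $q$, \emph{forged} with probability $p$, and \emph{raised} or \emph{lowered} with probability $(1-p-q)/2$ each. The labels are independent of $U$, and the labels of each sensor are independent over time. With at most $s$ exceptions per sensor, $z_i(t)=0$ on intact entries, $z_i(t)\ge0$ on raised entries, and $z_i(t)\le0$ on lowered entries. Moreover, $|d_i(t)|\le\eta$ for all $i$ and $t$.
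\end{itemize}
Within these rules, an adversary chooses $z$, $d$ and the exceptional entries, knowing the system, the whole input and all labels. Labels of different sensors may be dependent. When $q>p$, the designer knows $R$, $s$, $\eta$ and a number
\[
0<\gamma\le q-p .
\]

The choice $q=1-p$ gives arbitrary errors on a random fraction $p$ of the entries. The choice $p=0$ covers independent Gaussian perturbations of arbitrary variances on a random fraction $1-q$. It also covers randomly missing entries, which the designer can replace by a large number with a random sign. The $s$ exceptions cover a support of given size at arbitrary positions, as in \citet{AAKP20}.

Our objective is a map $\wt K=F(U,\wt X)$ for which $\bP[\rho(A+B\wt K)\ge1]$ is small against every such adversary.

\section{Robustness results for corrupted training data}
We first reconstruct the middle of the trajectory and then use it to design the controller. Fix $\delta\in(0,1)$ and let
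\begin{equation}\label{eq:par}
\Lambda=2\log\frac T\delta,\qquad
L=\Big\lceil C_1\Big(\frac{n^2\Lambda}{\gamma^2}+\frac{ns}{\gamma}\Big)\Big\rceil,\qquad
D=\Big\lfloor\frac{\sqrt T}{2}\Big\rfloor,\qquad
\theta=\frac1{100\sqrt{mL\Lambda}} .
\end{equation}
Except in Theorem~\ref{thm:converse}, we assume (A2), (A3), $q>p$, and
\begin{equation}\label{eq:T}
T\ge C_2\,m^2(n+m)^2L^2\Lambda^4/\gamma^4 ,
\end{equation}
with $C_1$ and $C_2$ sufficiently large. Then $L\ge\max\{n+2,s\}$ and
\begin{equation}\label{eq:D}
D\ge C_3\,\frac{(n+m)\Lambda}{\gamma^2\theta^2}\ge 10^4\,mL\Lambda ,
\end{equation}
where $C_3$ can be made as large as needed by increasing $C_2$.

Let $t_0=\lceil3T/8\rceil$, and call a time $\tau$ \emph{interior} if $2L\le\tau\le T-L$. We use the intervals
\[
\cC=[t_0,\,t_0+D^2+D-2],\qquad \cI=[t_0+D-1,\,t_0+D^2-1],\qquad J_\tau=[\tau-L+1,\,\tau+L-1],
\]
for interior $\tau$, and we abbreviate $\Hc=H^D_{\cC}$, $\Ho=H^L_{\cI}$ and $H_\tau=H^L_{J_\tau}$. The \emph{core} $\cC$ is roughly the middle quarter of the record, and every non-interior time is at distance at least $T/4$ from it. For a scalar sequence $f$, the matrix $H_\tau(f)$ is $L\times L$, the matrix $\Hc(f)$ is $D\times D^2$, and each sample from $\cI$ appears exactly $D$ times in $\Hc(f)$.

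We need two probabilistic lemmas.

\begin{lemma}\label{lem:input}\textbf{\emph{(Excitation of the input)}}
With probability at least $1-\delta/2$, we have $\Ho(u)\Ho(u)^\tp\succeq(D^2/4)I$ and $\|H_\tau(u)\|^2\le8mL\Lambda$ for all interior $\tau$.
\end{lemma}
\begin{proof}
The matrix $\Ho(u)$ has $b\ge D^2/2$ columns, and its Gram matrix has diagonal entries $b$. An off-diagonal entry is a sum of $b$ products of two signs. Each product contains a sign that appears in no earlier product, so the products are independent signs. By Hoeffding's inequality, the sum exceeds $\sqrt{2b\Lambda}$ in modulus with probability at most $2e^{-\Lambda}$. Outside these events, Gershgorin's theorem and \eqref{eq:D} bound the least eigenvalue below by $b-mL\sqrt{2b\Lambda}\ge b/2$.

A Hankel matrix $H(\epsilon)$ built from $N$ independent signs is a submatrix of the $N\times N$ matrix $[\epsilon_{(i+j)\bmod N}]$. The singular values of the latter are $|\sum_t\epsilon_te^{2\pi \mathrm{i}kt/N}|$, $0\le k<N$. Hoeffding's inequality for the real and imaginary parts gives
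\begin{equation}\label{eq:hankel}
\bP\big[\|H(\epsilon)\|\ge\nu\big]\le4Ne^{-\nu^2/(4N)} .
\end{equation}
Apply this with $N=2L-1$ and $\nu^2=4N\Lambda$ to each input channel on each $J_\tau$, and add the squared norms of the channels. The total failure probability is at most $(2m^2L^2+8mLT)e^{-\Lambda}\le\delta/2$.
\end{proof}

From now on, $y=x_i$ and $\wt y=\wt x_i$ denote the true and recorded signals of one sensor, and we drop the index $i$ from $z$ and $d$.

\begin{lemma}\label{lem:lad}\textbf{\emph{(Least absolute deviations on a window)}}
Let $J\subseteq[0,T]$ be an interval of length $a+b-1$ with $a\le b$, and let $H=H^a_J$. Let $k\ge1$, and let $P\in\R^{b\times b}$ be an orthogonal projector of rank at most $k$ that depends only on $U$. Define
\[
\sN(f)=\sqrt b\,\|H(f)(I-P)\|_*+\sqrt{ak}\,\|H(f)P\|_F .
\]
There is an event of probability at least $1-2e^{-\Lambda}$, determined by $U$ and the labels, on which the following holds. If $\lambda:J\to(0,\infty)$ and $g:J\to\R$ satisfy $\|H((g-\wt y)/\lambda)\|_1\le\|H((y-\wt y)/\lambda)\|_1$, then $f=(g-y)/\lambda$ satisfies
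\begin{equation}\label{eq:lad}
\gamma\|H(f)\|_1\le C_0\sqrt\Lambda\,\sN(f)+2as\|f\|_\infty+2\|H(d/\lambda)\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
Condition on $U$. Let $w_t\le a$ be the number of appearances of time $t$ in $H$. Let $(\alpha_t,\beta_t)$ be $(1,0)$, $(-1,0)$, $(0,1)$ or $(0,-1)$ if the label at $t$ is intact, forged, raised or lowered, respectively. Then $\bE\alpha_t=q-p\ge\gamma$ and $\bE\beta_t=0$. Define
\[
\Phi_1=\sup_{\sN(f)\le1}\sum_tw_t(\bE\alpha_t-\alpha_t)|f(t)|,\qquad
\Phi_2=\sup_{\sN(f)\le1}\sum_tw_t\beta_tf(t).
\]

\emph{(Expectation)} Let $\epsilon_t$ be independent signs. The contraction principle states that $\bE\sup_v\sum_t\epsilon_t\phi_t(v_t)\le\bE\sup_v\sum_t\epsilon_tv_t$ for $1$-Lipschitz functions $\phi_t$ with $\phi_t(0)=0$ \citep[Theorem~11.6]{BLM13}. Symmetrizing with an independent copy of the labels and then applying this principle gives, for $j=1,2$,
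\[
\bE\Phi_j\le2\,\bE\sup_{\sN(f)\le1}\langle H(\epsilon),H(f)\rangle
\le2\,\bE\left[\frac{\|H(\epsilon)\|}{\sqrt b}+\frac{\|H(\epsilon)P\|_F}{\sqrt{ak}}\right]\le C\sqrt\Lambda .
\]
The last step uses \eqref{eq:hankel} and $\bE\|H(\epsilon)P\|_F^2=a\,\tr P\le ak$.

\emph{(Concentration)} We have $\sum_tw_t^2f(t)^2\le a\|H(f)\|_F^2\le\sN(f)^2$. Thus each $\Phi_j$ is a convex $1$-Lipschitz function of independent variables in $[-1,1]$. Such a function exceeds its mean by $\nu$ with probability at most $e^{-\nu^2/8}$ \citep[Theorem~6.10]{BLM13}. Take $\nu^2=8\Lambda$. By homogeneity, with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{eq:unif}
\sum_tw_t\big(\alpha_t|f(t)|-\beta_tf(t)\big)\ge\gamma\|H(f)\|_1-C_0\sqrt\Lambda\,\sN(f)\qquad\text{for all }f .
\end{equation}

\emph{(Comparison of the costs)} Put $z'=z/\lambda$ and $d'=d/\lambda$. Division by $\lambda$ preserves the sign rules in (A3). At a non-exceptional time, inspection of the four labels gives $|f-z'|-|z'|\ge\alpha_t|f|-\beta_tf$. At an exceptional time, this holds after subtracting $2|f|$ from the right side. At all times,
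\[
|f-z'-d'|-|z'+d'|\ge|f-z'|-|z'|-2|d'| .
\]
By hypothesis, the sum of the left sides with weights $w_t$ is not positive. Together with \eqref{eq:unif}, this gives \eqref{eq:lad}.
\end{proof}

The event in Lemma~\ref{lem:lad} does not depend on $g$, on $\lambda$, or on the scale of $f$. We may therefore reuse the same data any number of times.

The dynamics enter through the identity
\begin{equation}\label{eq:io}
H^a_J(y)=O_aX_J+G_aH^a_J(u),
\end{equation}
obtained by iterating \eqref{eq:sys}. The columns of $X_J$ are the states at the first $|J|-a+1$ times of $J$. The matrices $O_a\in\R^{a\times n}$ and $G_a\in\R^{a\times ma}$ do not depend on $J$. We also use
\begin{equation}\label{eq:trunc}
\big\|[Y+W]_n-Y\big\|_*\le3\sqrt n\,\|W\|_F\qquad\text{whenever }\operatorname{rank}Y\le n ,
\end{equation}
which holds because the difference has rank at most $2n$ and Frobenius norm at most $2\|W\|_F$.

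We now define the envelope. For real $t$, let $\varphi(t)$ be the squared distance from $t$ to the convex hull of $\cC$, divided by $L^2$. Put
\[
\omega(t)=2^{\varphi(t)},\qquad\lambda_\tau(t)=2^{\varphi(\tau)+\varphi'(\tau)(t-\tau)} .
\]
The function $\varphi$ is convex, and its derivative is $(2/L^2)$-Lipschitz. Hence
\begin{equation}\label{eq:tangent}
\lambda_\tau(\tau)=\omega(\tau),\qquad \tfrac12\le\tfrac12\omega(t)\le\lambda_\tau(t)\le\omega(t)\quad\text{for }t\in J_\tau .
\end{equation}
Let $S_\tau$ be the linear map that divides entry $(i,j)$ of an $L\times L$ matrix by $\lambda_\tau(\tau-L+1+i+j)$, so that $S_\tau(H_\tau(f))=H_\tau(f/\lambda_\tau)$. Since $\lambda_\tau$ is an exponential, $S_\tau$ only rescales rows and columns. In particular, it preserves rank.

\medskip
\noindent\textbf{The filter.} The filter receives a guess $y_0$ and a number $E>0$ with $|y_0-y|\le E$ on $[n,T]$. It sets
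\[
r_*=\max\Big\{\frac{48\eta}{\gamma\theta^2},\ E\,2^{-T^2/(16L^2)}\Big\},\qquad r=\max\{E/\theta,\,r_*\},
\]
and initializes $v=y_0$ on $\cC$ and $M_\tau=H_\tau(y_0)$ for interior $\tau$. While $r\ge r_*$, it performs the following round.
\begin{itemize}
\item[(S1)] For interior $\tau$, let $\bar y(\tau)$ be the mean of the main antidiagonal of $M_\tau$. At the other times in $[n,T]$, let $\bar y=y_0$.
\item[(S2)] Let $P$ be the orthogonal projector onto the row space of $\Hc(u)$, let $Q=I-P$, and let $\bar r=\theta D^{3/2}r$. Let $v^+$ minimize $\|\Hc(g-\wt y)\|_1$ over all $g:\cC\to\R$ with
\[
|g-\bar y|\le r\ \text{ on }\cC,\qquad\|\Hc(g-v)\|_F\le\bar r,\qquad\big\|\Hc(g)Q-[\Hc(v)Q]_n\big\|_*\le3\sqrt n\,\bar r .
\]
\item[(S3)] Let $\wh G=\Ho(v^+)\Ho(u)^\dagger$.
\item[(S4)] For interior $\tau$, let $g_\tau$ minimize $\|S_\tau(H_\tau(g-\wt y))\|_1$ over all $g:J_\tau\to\R$ with
\[
|g-\bar y|\le r\omega\ \text{ on }J_\tau,\qquad\|S_\tau(H_\tau(g)-M_\tau)\|_*\le Lr .
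\]
\item[(S5)] Replace $v$ by $v^+$, $r$ by $r/2$, and each $M_\tau$ by
\[
M_\tau^+=\wh GH_\tau(u)+S_\tau^{-1}\Big(\big[S_\tau\big(H_\tau(g_\tau)-\wh GH_\tau(u)\big)\big]_n\Big).
\]
\end{itemize}
The output $\wh y$ is the final $v$, restricted to $\cI$; it is zero if some program is infeasible. All programs are convex, and there are at most $T^2/(16L^2)+\log_2(2/\theta)$ rounds.

\begin{theorem}\label{thm:filter}\textbf{\emph{(Reconstruction of the trajectory)}}
Assume (A2), (A3), $0<\gamma\le q-p$ and \eqref{eq:T}. There is an event of probability at least $1-\delta$, determined by $U$ and the labels, on which
\begin{equation}\label{eq:filter}
\frac1{|\cI|}\sum_{t\in\cI}|\wh y(t)-y(t)|\le\max\Big\{\frac{24\eta}{\gamma},\ E\,2^{-T^2/(16L^2)}\Big\}
\end{equation}
for every system \eqref{eq:sys}, every initial state, every admissible corruption, every sensor, and every guess with error at most $E$.
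\end{theorem}
\begin{proof}
For each sensor, apply Lemma~\ref{lem:lad} to $\cC$, with the projector of (S2) and $k=mD$, and to each $J_\tau$, with $P=0$ and $k=1$. These events and that of Lemma~\ref{lem:input} hold together with probability at least $1-\delta/2-2nTe^{-\Lambda}\ge1-\delta$. The rest of the proof is deterministic. We show that, at the start of every round,
\begin{equation}\label{eq:inv}
\|\Hc(v-y)\|_F\le\theta D^{3/2}r,\qquad\|S_\tau(H_\tau(y)-M_\tau)\|_*\le Lr\quad\text{for all interior }\tau .
\end{equation}
Initially, the left sides are at most $D^{3/2}E$ and $2L^{3/2}E$, so \eqref{eq:inv} follows from $r\ge E/\theta\ge2\sqrt LE$. Suppose now that \eqref{eq:inv} holds for some $r\ge r_*$.

\emph{(Pointwise bound)} The sum of the main antidiagonal of a square matrix is its inner product with a permutation matrix, so its modulus is at most the nuclear norm. The map $S_\tau$ divides this antidiagonal by $\omega(\tau)$. Hence \eqref{eq:inv} gives $|\bar y(\tau)-y(\tau)|\le r\omega(\tau)$ for interior $\tau$. At the other times, $\omega\ge2^{T^2/(16L^2)}$, and so $|\bar y-y|\le E\le r\omega$. Thus
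\begin{equation}\label{eq:point}
|\bar y-y|\le r\omega\quad\text{on }[n,T].
\end{equation}

\emph{(The core)} By \eqref{eq:io}, $\Hc(y)Q$ has rank at most $n$. Since $\omega=1$ on $\cC$, the bounds \eqref{eq:trunc}, \eqref{eq:inv} and \eqref{eq:point} show that $y$ is feasible in (S2). As $v^+$ is feasible too, $f=v^+-y$ satisfies $\|f\|_\infty\le2r$ and
\begin{equation}\label{eq:Ncore}
\sN(f)\le D\cdot6\sqrt n\,\bar r+D\sqrt m\cdot2\bar r\le7\sqrt{n+m}\,\theta D^{5/2}r .
\end{equation}
Lemma~\ref{lem:lad} with $\lambda=1$ gives
\[
\frac{\gamma\|\Hc(f)\|_1}{D^3}\le7C_0\theta r\sqrt{\frac{(n+m)\Lambda}{D}}+\frac{4sr}{D^2}+2\eta .
\]
Each term on the right is at most $\gamma\theta^2r/24$. For the first two this follows from \eqref{eq:D} and $s\le D$, and for the third from $r\ge r_*$. Therefore
\begin{equation}\label{eq:core}
\|\Hc(f)\|_1\le\theta^2D^3r/8,\qquad\|\Hc(f)\|_F^2\le2r\|\Hc(f)\|_1\le\big(\theta D^{3/2}r/2\big)^2 .
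\end{equation}
This is the first part of \eqref{eq:inv} for the next round.

\emph{(Removal of the input)} By Lemma~\ref{lem:input}, $\Ho(u)\Ho(u)^\dagger=I$. Hence \eqref{eq:io} gives
\[
\wh G=G_L+O_LX_{\cI}\Ho(u)^\dagger+\Ho(f)\Ho(u)^\dagger .
\]
It follows that $S_\tau(H_\tau(y)-\wh GH_\tau(u))=Y_\tau+N_\tau$, where
\[
Y_\tau=S_\tau\Big(O_L\big(X_{J_\tau}-X_{\cI}\Ho(u)^\dagger H_\tau(u)\big)\Big),\qquad
N_\tau=-S_\tau\big(\Ho(f)\Ho(u)^\dagger H_\tau(u)\big).
\]
The matrix $Y_\tau$ has rank at most $n$. Counting appearances of samples gives $\|\Ho(f)\|_F^2\le(L/D)\|\Hc(f)\|_F^2$. By \eqref{eq:tangent}, \eqref{eq:core} and Lemma~\ref{lem:input},
\begin{equation}\label{eq:Ntau}
\|N_\tau\|_F\le2\cdot\frac{\sqrt L\,\theta Dr}{2}\cdot\frac2D\cdot\sqrt{8mL\Lambda}\le\frac{\sqrt L\,r}{16}.
\end{equation}

\emph{(The short windows)} By \eqref{eq:inv} and \eqref{eq:point}, $y$ is feasible in (S4). Thus $h=(g_\tau-y)/\lambda_\tau$ satisfies $\|h\|_\infty\le4r$ and $\|H_\tau(h)\|_*\le2Lr$. Lemma~\ref{lem:lad} with $\lambda=\lambda_\tau$ gives
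\[
\frac{\gamma\|H_\tau(h)\|_1}{L^2}\le2C_0r\sqrt{\frac\Lambda L}+\frac{8sr}{L}+4\eta\le\frac{\gamma r}{576\,n},
\]
by the choice of $L$ and because $4\eta\le\gamma\theta^2r/12$. Consequently,
\begin{equation}\label{eq:short}
\|H_\tau(h)\|_F^2\le4r\|H_\tau(h)\|_1\le\frac{L^2r^2}{144\,n}.
\end{equation}

\emph{(The update)} By (S5),
\[
S_\tau(M_\tau^+-H_\tau(y))=[Y_\tau+N_\tau+H_\tau(h)]_n-Y_\tau-N_\tau .
\]
By \eqref{eq:trunc}, \eqref{eq:Ntau}, \eqref{eq:short} and $n\le L$, the nuclear norm of this matrix is at most
\[
3\sqrt n\,\|H_\tau(h)\|_F+(3\sqrt n+\sqrt L)\|N_\tau\|_F\le\frac{Lr}4+\frac{Lr}4=\frac{Lr}2 .
\]
This completes the induction.

At least one round is performed, and the last has $r<2r_*$. By \eqref{eq:core} and $|\cI|\ge D^2/2$, its mean absolute error on $\cI$ is at most
\begin{equation}\label{eq:last}
2\|\Hc(f)\|_1/D^3\le\theta^2r_*/2 ,
\end{equation}
which implies \eqref{eq:filter}.
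\end{proof}

The noise gain $24/\gamma$ in \eqref{eq:filter} depends neither on the system nor on its dimension. The second term explains the role of the envelope. With a constant envelope, each halving of the error would cost $L$ samples at both ends of the record. The total gain would be $2^{-O(T/L)}$, which cannot compensate for a prior bound $E$ of order $R^T$. The gain $2^{-T^2/(16L^2)}$ does so as soon as $T$ is of order $L^2\log R$.

To pass from the trajectory to the controller we use a quantitative form of the fundamental lemma of \citet{WRMD05}. See \citet{CWLD23} for a version in the Euclidean norm.

\begin{lemma}\label{lem:pe}\textbf{\emph{(Excitation of the state)}}
Under (A1), there is $\kappa\ge1$ such that every trajectory of \eqref{eq:sys} on an interval $J$ with $|J|>n$ satisfies
\[
\min_{\|\psi\|=1}\|\psi^\tp H_J^{n+1}(u)\|_1\le\kappa\min_{\|(\xi,\zeta)\|=1}\sum_{t\in J}|\xi^\tp x(t)+\zeta^\tp u(t)| .
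\]
One may take $\kappa=(6R^2)^n\max\{1,1/\sigma_{\mathrm c}\}$, where $\sigma_{\mathrm c}$ is the $n$-th singular value of $[B\ AB\ \cdots\ A^{n-1}B]$.
\end{lemma}
\begin{proof}
Fix a unit vector $(\xi,\zeta)$ and let $h=\xi^\tp x+\zeta^\tp u$. Put $\mu_0=\zeta$ and $\mu_l^\tp=\xi^\tp A^{l-1}B$ for $1\le l\le n$, so that $\|\mu\|\ge\min\{1,\sigma_{\mathrm c}\}$. Write $\det(wI-A)=\sum_k\chi_kw^k$. By the Cayley--Hamilton theorem,
\[
\sum_{k=0}^n\chi_kh(t+k)=\sum_{j=0}^n\psi_j^\tp u(t+j),\qquad\psi_j=\sum_{k=j}^n\chi_k\mu_{k-j}.
\]
Hence $\|\psi^\tp H_J^{n+1}(u)\|_1\le(1+R)^n\sum_{t\in J}|h(t)|$. Moreover, $\sum_l\psi_{n-l}w^l\equiv\det(I-wA)\sum_l\mu_lw^l$ modulo $w^{n+1}$. The coefficient of $w^l$ in $1/\det(I-wA)$ has modulus at most $\binom{n+l-1}{l}R^l$, and these bounds sum to at most $(4R)^n$ over $0\le l\le n$. Thus $\|\mu\|\le(4R)^n\|\psi\|$. Finally, $4R(1+R)\le6R^2$.
\end{proof}

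We can now define the map $F$. Under (A1) and (A2), $\|x(t)\|\le2\sqrt mR^{t+1}$. Run the filter on each sensor with $y_0=0$ and $E=2\sqrt mR^{T+1}$, and collect the outputs in $\wh x$. Let $\cI'$ be $\cI$ without its last time, and let
\begin{equation}\label{eq:fit}
(\wh A,\wh B)\in\mathop{\arg\min}_{\|A'\|,\|B'\|\le R}\ \sum_{t\in\cI'}\|\wh x(t+1)-A'\wh x(t)-B'u(t)\| .
\end{equation}
Let $\wt K$ be the linear quadratic regulator of $(\wh A,\wh B)$ with identity weights, or zero if it does not exist. By continuity of the Riccati solution, there is $\varepsilon_0\in(0,1]$, depending only on $(A,B)$, such that $\wt K$ stabilizes \eqref{eq:sys} whenever $\Delta=[\wh A-A\ \ \wh B-B]$ has norm at most $\varepsilon_0$. One can take $1/\varepsilon_0$ polynomial in the norm of the Riccati solution \citep{SF20}.

\begin{theorem}\label{thm:main}\textbf{\emph{(Identification and stabilization for $q>p$)}}
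Assume (A1)--(A3), $0<\gamma\le q-p$, \eqref{eq:T}, and $T\ge96L^2\log_2R$. Let $\Gamma=17\kappa R\sqrt{mn^3}$, with $\kappa$ any constant for which Lemma~\ref{lem:pe} holds. With probability at least $1-\delta$, the following hold against every admissible adversary.
\begin{itemize}
\item[(i)] The estimation error satisfies
\[
\|\Delta\|\le\Gamma\max\big\{24\eta/\gamma,\ 2\sqrt m\,2^{-T^2/(32L^2)}\big\}.
\]
\item[(ii)] If $\eta\le\gamma\varepsilon_0/(24\Gamma)$ and $T\ge6L\sqrt{\log_2(2\sqrt m\,\Gamma/\varepsilon_0)}$, then $\rho(A+B\wt K)<1$.
\item[(iii)] Suppose that $\eta=0$, that $T\ge8L\sqrt{\log_2\Gamma}$, and that $A^-A^{n+1}=A^n$ for some matrix $A^-$ with $\|A^-\|\le R$. Then, for every $k$, restarting the procedure $k$ times on the same data, as described in the proof, gives $\|\Delta\|\le2^{-k}$.
\end{itemize}
\end{theorem}
\begin{proof}
We work on the event of Theorem~\ref{thm:filter}.

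\emph{(Estimation and stability)} Suppose that every component of $\wh x$ has mean absolute error at most $\varepsilon$ on $\cI$. Then $\Sigma=\sum_{t\in\cI}\|\wh x(t)-x(t)\|\le nD^2\varepsilon$. Replacing $\wh x$ by $x$ changes the cost of any feasible pair in \eqref{eq:fit} by at most $(1+R)\Sigma$, and after this replacement the true pair has cost zero. Therefore
\[
\sum_{t\in\cI'}\|(\wh A-A)x(t)+(\wh B-B)u(t)\|\le2(1+R)\Sigma\le3RnD^2\varepsilon .
\]
Since $L\ge n+2$, the first $m(n+1)$ rows of $\Ho(u)$ form a subset of the columns of $H^{n+1}_{\cI'}(u)$. For a unit vector $\psi$, Lemma~\ref{lem:input} thus gives $\|\psi^\tp H^{n+1}_{\cI'}(u)\|^2\ge D^2/4$. The entries of this row are at most $\sqrt{2mn}$ in modulus, so its $1$-norm is at least $D^2/(4\sqrt{2mn})$. Projecting onto a top left singular vector of $\Delta$ and using Lemma~\ref{lem:pe}, we see that the displayed sum is at least $\|\Delta\|D^2/(4\kappa\sqrt{2mn})$. Hence
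\begin{equation}\label{eq:gain}
\|\Delta\|\le\Gamma\varepsilon .
\end{equation}
The assumption on $T$ gives $R^{T+1}\le R^{3T}\le2^{T^2/(32L^2)}$. Now (i) follows from \eqref{eq:filter} and \eqref{eq:gain}, and (ii) follows from (i).

\emph{(Restarts)} Suppose that the current guess has entrywise error at most $E$ on $[n,T]$, and let $\varepsilon=E\,2^{-T^2/(16L^2)}$. Run the filter and \eqref{eq:fit}. We construct a guess with error at most $E/2$.

Let $\phi(t,\xi)$ and $\wh\phi(t,\xi)$ be the trajectories of $(A,B)$ and $(\wh A,\wh B)$ from the initial state $\xi$ under the input $u$. For $\|\xi\|\le R$, the vector $(\phi(j,\xi),u(j))$ has norm at most $3\sqrt mR^{j+1}$. By \eqref{eq:gain} and $\|\wh A\|\le R$, for $t\le T$,
\[
\|\wh\phi(t,\xi)-\phi(t,\xi)\|\le\sum_{j<t}R^{t-1-j}\cdot\Gamma\varepsilon\cdot3\sqrt mR^{j+1}\le\nu,\qquad\nu:=3T\sqrt m\,R^T\Gamma\varepsilon .
\]
Fix $t_1\in\cI$, and note that $\|\wh x(t_1)-x(t_1)\|\le nT\varepsilon\le\nu$. Choose $\xi$ to minimize $\|\wh\phi(t_1,\xi)-\wh x(t_1)\|$ over $\|\xi\|\le R$. This is a convex program, and its value is at most $2\nu$ because $x(0)$ is feasible. Consequently,
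\[
\|A^{t_1}(\xi-x(0))\|=\|\phi(t_1,\xi)-x(t_1)\|\le4\nu .
\]
We have $A^t=(A^-)^{t_1-t}A^{t_1}$ for $n\le t\le t_1$, and $A^t=A^{t-t_1}A^{t_1}$ for $t\ge t_1$. So the new guess $\wh\phi(\cdot,\xi)$ has error on $[n,T]$ at most
\[
\nu+4R^T\nu\le15T\sqrt m\,R^{2T}\Gamma\varepsilon\le\tfrac12\Gamma^2R^{3T}\varepsilon\le E/2 .
\]
Here we used $\Gamma\ge34\sqrt m$, $T\le R^T$, and the fact that both $\Gamma^2$ and $R^{3T}$ are at most $2^{T^2/(32L^2)}$. The event of Theorem~\ref{thm:filter} covers all guesses, so the step can be repeated. After $k$ restarts, $E=2^{1-k}\sqrt mR^{T+1}$, and \eqref{eq:gain} gives $\|\Delta\|\le E/(\Gamma R^{3T})\le2^{-k}$.
\end{proof}

A matrix $A^-$ with $A^-A^{n+1}=A^n$ always exists: take the Drazin inverse, which is $A^{-1}$ when $A$ is invertible. Thus part (iii) applies to every controllable system for a suitable $R$. In the limit of many restarts, a finite record gives the system exactly, and the controller does not depend on the corrupted values at all.

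For $s=0$, and up to powers of $\log(T/\delta)$, the length needed for stabilization is of order
\[
\frac{n^4m^2(n+m)^2}{\gamma^8}+\frac{n^4\log R}{\gamma^4}+\frac{n^2}{\gamma^2}\sqrt{\log\frac{\Gamma}{\varepsilon_0}} .
\]
It remains polynomial even when the controllability and stability margins are exponentially small. In contrast, the noise level allowed in (ii) is inversely proportional to $\kappa$, which can be exponential in $n$. Exponential sensitivity to dense noise is known to occur even without outliers \citep{TP21}.

We next show that $q>p$ is the exact threshold. The proof combines the usual symmetry argument for outliers with the trace test for instability used by \citet{AAKP20}.

\begin{theorem}\label{thm:converse}\textbf{\emph{(Impossibility for $q\le p$)}}
Let $q\le p$, $s=\eta=0$ and $x(0)=0$, and let all labels be independent. For every $(A,B)$, every $T$ and every input, there are admissible randomized attacks under which the systems $(A,B)$ and $(A,-B)$ produce identically distributed data. If $|\tr A|\ge n$, then every algorithm returning a gain $\wt K$ fails to stabilize one of these two systems with probability at least $1/2$.
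\end{theorem}
\begin{proof}
The two trajectories are $x$ and $-x$. Let $M=\max_{i,t}|x_i(t)|$. The adversary reports $M$ on raised entries and $-M$ on lowered entries. On a forged entry, it reports the negative of the true value with probability $q/p$, and otherwise reports $\pm M$ with a random sign. Under either system the entries are independent. Each equals $x_i(t)$ or $-x_i(t)$ with probability $q$ each, and $M$ or $-M$ with probability $(1-2q)/2$ each.

A gain that stabilizes both systems satisfies $|\tr(A\pm B\wt K)|<n$, which implies $|\tr A|<n$. So if $|\tr A|\ge n$, the two sets of stabilizing gains are disjoint. One of them has probability at most $1/2$ under the common law of $\wt K$.
\end{proof}

We close this section by returning to Gaussian perturbations. Here no entry has to be exact, and the noise need not be small.

\begin{corollary}\label{cor:gauss}\textbf{\emph{(Gaussian perturbation of all entries)}}
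Fix a system satisfying (A1), and fix $q_0\in(0,1]$ and $\sigma\ge0$. Assume (A2), and let $\wt x_i(t)=x_i(t)+\sigma_i(t)e_i(t)$ with independent standard normal $e_i(t)$. Suppose that $\sigma_i(t)\le\sigma$ on a hidden set that contains each entry independently with probability $q_0$, and that this set, $e$ and $U$ are independent. The numbers $\sigma_i(t)\ge0$ are otherwise arbitrary. Run $F$ with $\gamma=q_0/2$, $\eta=\sigma$, $s=0$ and $\delta=1/T$. Then, uniformly over the variances, $\|\Delta\|=O(T^{-1/8}\log^{3/2}T)$ with probability at least $1-2/T$. In particular, $\bP[\rho(A+B\wt K)\ge1]\le2/T$ for all large $T$.
\end{corollary}
\begin{proof}
For $0<q\le\gamma$, choose $c_q$ with $q_0\bP[|e_i(t)|\le c_q]=q$. Then $c_q\le q/\gamma$, because $\bP[|e_i(t)|\le c]\ge c/2$ for $0\le c\le1$. Call an entry intact if it lies in the hidden set and $|e_i(t)|\le c_q$, and assign its perturbation to $d$. Label every other entry by the sign of $e_i(t)$, and assign its perturbation to $z$. This gives (A3) with $p=s=0$ and $|d|\le\sigma q/\gamma$, and $d$ vanishes off the intact entries.

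The labeling with $q=\gamma$ shows that the proof of Theorem~\ref{thm:filter} applies for large $T$. If $r_*=E\,2^{-T^2/(16L^2)}$, the claim follows from \eqref{eq:last} and \eqref{eq:gain}. Otherwise, the last round has $r<96\sigma/(\gamma\theta^2)$, and its error $f$ on the core satisfies \eqref{eq:Ncore}.

Now describe the same data by the labeling with $q=T^{-1/8}\le\gamma$. By the Chernoff bound, a sensor has at most $4qD^2$ intact entries in $\cC$, except with probability $e^{-\Lambda}$. In that case $\|\Hc(d)\|_1\le4q^2D^3\sigma/\gamma$. Lemma~\ref{lem:lad} for this labeling, with $q$ in place of $\gamma$, gives
\[
\frac{\|\Hc(f)\|_1}{D^3}\le\frac{7C_0\theta r}{q}\sqrt{\frac{(n+m)\Lambda}{D}}+\frac{8\sigma q}{\gamma}=O(T^{-1/8}\log^{3/2}T),
\]
since $\Lambda$ and $1/\theta$ are $O(\log T)$. The additional failure probability is at most $3ne^{-\Lambda}\le1/T$. The result follows from \eqref{eq:gain}.
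\end{proof}

\begin{remark}\textbf{\emph{(Computation)}}
The map $F$ uses $O(nT^3)$ singular value decompositions and semidefinite programs, each of size polynomial in $T$, and solves one Riccati equation. We have stated the results for exact solutions. The proof of Theorem~\ref{thm:filter} uses only that each computed point is feasible and costs no more than $y$. Errors that are a small inverse-polynomial multiple of $r$, in these properties or in the rank truncations, affect only the absolute constants. Since $\log_2\omega\le T^2$, the rescalings require only polynomially many additional digits. \hfill$\square$
\end{remark}

\begin{remark}\textbf{\emph{(Outputs and process noise)}}
Theorem~\ref{thm:filter} uses the system only through \eqref{eq:io}, so it applies to any linear output of a system of order at most $n$. It also covers a small disturbance with $\|w(t)\|\le\bar w$ added to \eqref{eq:sys}. Solve $d(t+1)=Ad(t)+w(t)$ forward from zero on the spectral subspace of the eigenvalues of modulus at most one, and backward from zero on the complementary spectral subspace. The disturbed trajectory is then a trajectory of \eqref{eq:sys} plus $d$, and $\|d(t)\|\le c_AT^j\bar w$. Here $c_A$ depends only on $A$, and $j$ is the size of the largest Jordan block on the unit circle ($j=0$ if there is none). It suffices to increase $\eta$ and $R$ by this amount. \hfill$\square$
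\end{remark}

\section{Illustrative examples}
Our examples are analytical, since the constants above are too large to predict practical record lengths. The vehicle model studied by \citet{AAKP20} is
\[
A=I_2\otimes\begin{bmatrix}1&0.1\\0&1\end{bmatrix},\qquad B=I_2\otimes\begin{bmatrix}0\\0.1\end{bmatrix}.
\]
Started from rest, it satisfies (A1) and $\|A^{-1}\|\le R$ with $R=2$. By Theorem~\ref{thm:main}, a long enough experiment yields a stabilizing gain with high probability when each entry is forged with probability $0.49$. The same holds when each entry receives, with probability $0.99$, Gaussian noise of any variance. In both cases the required length does not depend on the size of the errors. Since $\tr A=4=n$, Theorem~\ref{thm:converse} applies as well. At forging probability $0.5$, every algorithm fails with probability at least $1/2$ on this vehicle or on the one with reversed actuators.

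For a family of growing dimension, let $A=2\Pi$, where $\Pi$ is the cyclic shift on $\R^n$, and let $B$ be the first coordinate vector. All $n$ modes are unstable. For $\|x(0)\|\le2$ we can take $R=2$ and $\kappa=24^n$. At any fixed $q>p$ and $s=\eta=0$, Theorem~\ref{thm:main}(iii) recovers the system from a record of length $n^6$, up to constants and logarithmic factors. If $q<1$ and the sensors are corrupted independently, the probability that this record contains even one fully intact state is at most $(T+1)q^n$, which tends to zero.

This family also shows why Theorem~\ref{thm:filter} needs random positions. Two initial states that differ in one coordinate produce trajectories that differ, at each sensor, in one sample out of every $n$. An adversary who chooses the positions can make the two trajectories indistinguishable by altering about $T/(2n)$ samples per sensor.

\section{Conclusion}
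For randomly located corruption of the state data and random sign inputs, controllable linear systems with known norm bounds can all be stabilized from one trajectory exactly when intact entries are more likely than forged ones. In that regime polynomial amounts of data and computation suffice, even for unstable systems and errors of unlimited size. Our results leave three questions open: the optimal exponents in the length of the experiment, corruption of the recorded inputs, and efficient identification of general unstable systems when the adversary chooses a constant fraction of the positions.

\end{document}
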